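# The Best Possible Weights for Semi-supervised Imputation at High Missing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised imputation fills in a covariate by harmonic extension over a weighted graph on the subjects. We study how accurate the choice of weights can make it. In our model, $d$ fully observed variables have a positive Lipschitz density on the torus. The covariate is a function of them with bounded second derivatives, plus normal noise. It is observed completely at random with probability $q\le 1/2$, for $m$ subjects on average. We optimize over all connected graphs, directed or not, whose nonnegative weights are computed from the fully observed variables.

For $d\le3$, an explicit graph attains the usual mean squared error $m^{-4/(d+4)}$, however small $q$ is. For $d\ge4$, this rate is attainable if and only if $q$ stays bounded away from zero. When $q\le m^{-8/(d^2+6d-8)}$, the best worst-case error has exact order $m^{-4d/(d^2+6d-8)}$ for $d\ge6$, and this order up to a logarithmic factor for $d=4,5$. The lower bound persists when the graph is picked from a fixed number of candidates after seeing the data.

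**KEY WORDS**: Graph Construction; Harmonic Extension; High Missing Rate; Minimax Lower Bound; Semi-supervised Imputation

## 1. INTRODUCTION

When records are merged from several sources, some covariates may be available for only a small share of the subjects. For such data, Lan et al. (2022) introduced semi-supervised imputation (SSI), which builds on the harmonic method of Zhu et al. (2003a). Each missing entry is set equal to a weighted average of the other entries, both observed and imputed. Their theory concerns the average signed error when the observed fraction converges to a positive constant. They left open the efficiency of the imputations and the optimal construction of the weights.

Earlier analyses of harmonic extension treat particular graphs. Du et al. (2017) proved consistency for kernel graphs when unlabelled subjects are much fewer than labelled ones. Nadler et al. (2009) showed that the solution can flatten to a constant when unlabelled subjects dominate. For noiseless labels on a geometric graph of radius $h$, Calder et al. (2020) located the transition at a label fraction of order $h^2$, and raised the question of noisy labels. The usual remedies change the quadratic criterion (El Alaoui et al., 2016) or reweight the edges near labelled subjects (Shi et al., 2017; Calder and Slepčev, 2020).

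For fully labelled data, Sadhanala et al. (2016) and Green et al. (2021) found that dimension four is critical in the analysis of Laplacian smoothing on grids and neighborhood graphs. None of these results tells us whether a better graph would remove the difficulty.

This paper optimizes over the graph itself. We consider a twice differentiable regression on the $d$-dimensional torus, with a positive Lipschitz design density, normal errors, and one covariate missing completely at random. Let $q\le1/2$ be the probability of observing the covariate and $m$ the expected number of observed values. The weights may be any nonnegative functions of the fully observed variables that give a connected graph. The benchmark is $m^{-4/(d+4)}$, the minimax rate of regression on the complete cases (Stone, 1982).

There are three findings. First, for $d\le3$ a high missing rate need not cost anything, since an explicit symmetric graph attains the benchmark for every $q$. Second, for $d\ge4$ no graph attains it when $q\to0$. A positive limiting observed fraction, as assumed by Lan et al. (2022), is thus necessary for rate-optimal imputation in these dimensions. Third, for $q\le m^{-8/(d^2+6d-8)}$ the best possible rate is

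$$m^{-4d/(d^2+6d-8)}.$$

This order is exact for $d\ge6$ and holds up to a logarithmic factor for $d=4,5$. To our knowledge, neither the lower bound over all graphs nor this exponent was known.

Section 2 gives the lower bound, the construction, and the resulting optimal rates. Section 3 compares the exponents, and Section 4 discusses the scope of the results. The conditions and complete proofs are in the supplementary material.

## 2. OPTIMAL WEIGHTS FOR SEMI-SUPERVISED IMPUTATION

### 2.1. SSI with general weights

For subject $i=1,\dots,n$, let $Z_i\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$ collect the response and the fully observed covariates. It has a positive Lipschitz density $g$. The covariate to be imputed is

$$X_i=f(Z_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2).$$

Here $f$ belongs to the class $\mathcal F$ of twice continuously differentiable functions on $\mathbb T^d$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by one. Each $X_i$ is observed independently with probability $q\le1/2$, and $m=nq$. Write $\mathcal S_1$ and $\mathcal S_0$ for the observed and missing subjects.

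A *weight rule* is a measurable map from $(Z_1,\dots,Z_n)$ to a nonnegative irreducible $n\times n$ matrix $A=(a_{ij})$. It may use $n$, $q$, $g$ and $\sigma$, and it need not be symmetric, local, or generated by a kernel. Let $W=(w_{ij})$ be the row-normalized version of $A$. The SSI imputation is

$$\hat X_{\mathcal S_0}=(I-W_{\mathcal S_0\mathcal S_0})^{-1}W_{\mathcal S_0\mathcal S_1}X_{\mathcal S_1},\tag{2.1}$$

with $\hat X=0$ if $\mathcal S_1$ is empty. Irreducibility makes (2.1) well defined for every nonempty $\mathcal S_1$.

The Gaussian weights of Lan et al. (2022), at given scale parameters, are a special case. Only the rows of missing subjects enter (2.1), and such a subject shares exactly the variables in $Z$ with any other subject.

We measure accuracy by

$$\mathcal L(A,f)=\frac1{n(1-q)}\sum_{i\in\mathcal S_0}\{\hat X_i-f(Z_i)\}^2 .$$

Its expectation is the mean squared error of an imputed value, less the unavoidable $\sigma^2$.

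### 2.2. A lower bound for all weights

For $d\ge4$, put $\Delta=d^2+6d-8$ and $\bar q=\max(q,m^{-8/\Delta})$. Define

$$\gamma=\begin{cases}1,& d\le3,\\ \{\log(1/\bar q)\}^{-1/2},& d=4,\\ \bar q^{\,(d-4)/4},& d\ge5.\end{cases}$$

**Theorem 1.** *Let Conditions (A1)–(A3) of Appendix A hold, and fix an integer $M\ge1$. There are constants $c>0$ and $m_0$, depending only on $d,g,\sigma$ and $M$, with the following property. For $m\ge m_0$ and any weight rules $A_1,\dots,A_M$, some $f\in\mathcal F$ satisfies*

$$P\Big\{\min_{1\le a\le M}\mathcal L(A_a,f)\ge c\,(m\gamma)^{-4/(d+4)}\Big\}\ge\frac12 .$$

*This $f$ can be taken in the span of $\cos(2\pi z_k)$ and $\sin(2\pi z_k)$, $k=1,\dots,d$.*

Thus SSI performs at best as if only a fraction $\gamma$ of the observed values were available. Additional smoothness cannot help, because $f$ is a trigonometric polynomial of degree one. The minimum is taken after the data are drawn. Hence the bound also covers interchangeable imputation and cross-validation, the two tuning methods of Lan et al. (2022), on any grid of fixed size.

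**Remark 1:** Suppose that $2d$ covariates, with conditional means $\cos(2\pi z_k)$ and $\sin(2\pi z_k)$ and independent normal errors, are missing as one block. SSI uses the same matrix for all of them. The bound of Theorem 1 then holds for their summed loss at this single distribution; see Appendix B. In that example, even complete knowledge of the distribution does not lead to better weights.

**Remark 2:** The exponent has the following informal explanation. The imputation (2.1) is the expected value at the first observed subject, or *donor*, met by a random walk with transition matrix $W$ (Zhu et al., 2003a). A loss of $r^4$ forces the donor to lie within distance about $r$. If donors come from a fraction $\alpha$ of the subjects, averaging out the noise requires $\alpha mr^{d+4}\gtrsim1$.

Subjects in this fraction must be imputed as well, so their own squared error $\ell^2$ satisfies $\alpha\ell^2\lesssim r^4$. The walk then stays within $\ell$ of a martingale. For small $q$, it therefore spends a share $\ell^2/r^2$ of its life in a single ball of radius $\ell$. That ball holds only about $m\ell^d$ observed values, which gives $\ell^2\gtrsim(\ell/r)^4/(m\ell^d)$. Eliminating $\alpha$ and $\ell$ yields $r\gtrsim m^{-d/\Delta}$.

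### 2.3. Weights that attain the bound

Our construction routes all imputations through a set of subjects called *relays*. Solving on a small backbone and averaging for the remaining subjects is a familiar computational device (Delalleau et al., 2005; Zhu and Lafferty, 2005). Here the backbone must be chosen without knowing who is observed, and its geometry determines the rate.

Let $d_1=d$ for $d\le4$, $d_1=4$ for $d=5$, and $d_1=5$ for $d\ge6$. Take $\ell\le L\le r\le1/4$, all integer powers of two. Their values are given in Appendix C. Set $s_k=\ell$ for $k\le d_1$ and $s_k=L$ for $k>d_1$, and let $\Gamma=\prod_{k=1}^d(s_k\mathbb Z/\mathbb Z)$.

The *cell* of $x\in\Gamma$ is $B_x=x+[-\ell/2,\ell/2)^d$. The cells are disjoint and have total volume $\alpha=(\ell/L)^{d-d_1}$. For $d\ge5$, they form thin parallel sheets of dimension $d_1$. Define

$$(\Lambda u)(x)=r^2\sum_{k=1}^d\frac{2u(x)-u(x+s_k\mathbf e_k)-u(x-s_k\mathbf e_k)}{s_k^2},\qquad Q=(I+q\Lambda)^{-1},$$

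$$\omega_z(x)=\prod_{k=1}^d\frac{s_k}{r}\Big(1-\frac{|x_k-z_k|}{r}\Big)_+ ,$$

where $\mathbf e_k$ is the $k$-th unit vector and coordinate differences are taken in $[-1/2,1/2)$. The matrix $Q$ is symmetric, with positive entries and unit row sums. The *relay rule* has three steps.

1. Put $N=\lceil n\ell^d\min g/2\rceil$. If some cell holds fewer than $N$ subjects, set all weights to one and stop. Otherwise, the $N$ subjects of smallest index in each cell are its relays.
2. For a relay $i$ in $B_x$ and a relay $j$ in $B_y$, possibly with $i=j$, set $a_{ij}=Q(x,y)/N$.
3. For a non-relay $i$ and a relay $j$ in $B_y$, set $a_{ij}=a_{ji}=n^{-3}\omega_{Z_i}(y)/N$. All other weights are zero.

**Theorem 2.** *Let Conditions (A1)–(A3) of Appendix A hold. There are constants $C$ and $m_0$, depending only on $d,g$ and $\sigma$, such that for all $m\ge m_0$ and $q\le1/2$ the relay rule satisfies*

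$$\sup_{f\in\mathcal F}E\mathcal L(A,f)\le C\times\begin{cases}m^{-4/(d+4)},& d\le3,\\ m^{-4d/\Delta}(\log m)^{1/2},& d=4,5,\\ m^{-4d/\Delta},& d\ge6.\end{cases}$$

These bounds do not involve the number of missing subjects. In this model, harmonic extension with symmetric weights that ignore the label positions can therefore be consistent in every dimension, with arbitrarily many unlabelled subjects.

### 2.4. Optimal rates

Let $\mathcal R^*=\inf_A\sup_{f\in\mathcal F}E\mathcal L(A,f)$, where the infimum is over all weight rules.

**Theorem 3.** *Let Conditions (A1)–(A3) of Appendix A hold with $d,g$ and $\sigma$ fixed. Along any sequence of $(n,q)$ with $m\to\infty$, the following statements are true.*

*(a) If $d\le3$, then $\mathcal R^*\asymp m^{-4/(d+4)}$.*

*(b) If $d\ge4$, then $\mathcal R^*=O(m^{-4/(d+4)})$ if and only if $\liminf q>0$.*

*(c) Suppose that $d\ge4$ and $q\le m^{-8/\Delta}$. For $d\ge6$, $\mathcal R^*\asymp m^{-4d/\Delta}$. For $d=4$ and $d=5$, respectively,*

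$$(\log m)^{1/4}\lesssim m^{1/2}\,\mathcal R^*\lesssim(\log m)^{1/2},\qquad 1\lesssim m^{20/47}\,\mathcal R^*\lesssim(\log m)^{1/2}.$$

For $d\ge4$, a vanishing observed fraction thus makes the best version of SSI strictly slower than kernel regression on the complete cases.

## 3. NUMERICAL COMPARISONS

Table 1 evaluates the formulas of Section 2. No simulation is involved.

**Table 1.** Each entry $b$ stands for the order $m^{-b}$. Logarithmic factors are omitted for $d=4,5$.

| $d$ | Complete-case benchmark | Best SSI when $q\le m^{-8/\Delta}$ | Threshold $m^{-8/\Delta}$ | Relay volume $\alpha$ |
|---|---|---|---|---|
| 4 | 1/2 | 1/2 | 1/4 | 0 |
| 5 | 4/9 | 20/47 | 8/47 | 2/47 |
| 6 | 2/5 | 3/8 | 1/8 | 1/16 |
| 8 | 1/3 | 4/13 | 1/13 | 1/13 |
| 12 | 1/4 | 3/13 | 1/26 | 1/13 |

A slow decay of $q$ already produces the full loss. For $d=6$, it occurs once $q\le m^{-1/8}$. The relays then lie in slabs of thickness $m^{-5/32}$, spaced $m^{-3/32}$ apart. Their squared error is $O(m^{-5/16})$, but they make up only a fraction $O(m^{-1/16})$ of the sample. All other subjects have squared error $O(m^{-3/8})$. This optimal rule makes almost no use of the observed values outside the slabs, although these are the great majority.

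## 4. CONCLUDING REMARKS

For a smooth covariate missing completely at random, we have found when nonnegative weights built from the fully observed variables can make SSI rate-optimal. We have also found their best exponent at high missing rates. The lower bound uses only that $g$ is bounded, so it also holds for bounded densities on the unit cube. The upper bounds are proved only on the torus.

Both restrictions on the weights matter. If weights may depend on the missing indicators, sending each missing subject directly to its observed neighbors gives complete-case kernel regression. Signed weights, which arise from higher-order kernels, are also outside Theorem 1. Indeed, let $\mathbf K$ be a kernel matrix plus a ridge term, and take

$$I-W=\mathbf K^{-1}-\frac{\mathbf K^{-1}\mathbf 1\mathbf 1^\top\mathbf K^{-1}}{\mathbf 1^\top\mathbf K^{-1}\mathbf 1}.$$

Then (2.1) is complete-case kernel ridge regression with an intercept, in line with the Gaussian process view of Zhu et al. (2003b).

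Three questions remain open. The first is the exact logarithmic factor for $d=4,5$. The second is the exact rate when $d\ge4$ and $m^{-8/\Delta}\ll q\ll1$, where our bounds need not match. The third is how many candidate graphs a data-driven selection needs in order to recover the benchmark.

## SUPPLEMENTARY MATERIAL

### Appendix A: Technical Conditions

Let $D_i$ indicate that $X_i$ is observed. The triples $(Z_i,X_i,D_i)$ are independent and identically distributed.

**(A1)** $Z_i$ has a Lipschitz density $g$ on $\mathbb T^d$ with $\min g>0$.

**(A2)** $X_i=f(Z_i)+\epsilon_i$, where $f\in\mathcal F$, $\epsilon_i\sim N(0,\sigma^2)$ is independent of $Z_i$, and $\sigma>0$.

**(A3)** $D_i$ is independent of $(Z_i,X_i)$, and $P(D_i=1)=q\in(0,1/2]$.

Normality is needed only in the last step of Appendix B. Condition (A3) allows $q$ to tend to zero at any speed. Below, $c$ and $C$ are positive constants that may change between lines and do not depend on $n$, $q$, $f$ or the weights.

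Write $S=\mathcal S_1$. Let $H_S(i,j)$ be the probability that the Markov chain with transition matrix $W$, started at $i$, first enters $S$ at $j$. Set $H_\emptyset=0$. Conditioning on the first step shows that (2.1) is equivalent to

$$\hat X_i=\sum_{j\in S}H_S(i,j)X_j .\tag{A.1}$$

In particular, given all the $Z_j$ and $D_j$, the mean square of $\hat X_i-f(Z_i)$ is at most $4+\sigma^2$. An event of probability $O(1/m)$ determined by these variables therefore contributes $O(1/m)$ to $E\mathcal L$.

### Appendix B: Proof of Theorem 1

We first treat a fixed design. Let $\phi_1,\dots,\phi_n$ be unit vectors in a Euclidean space, and let $W$ be an irreducible stochastic matrix. Let $S$ contain each index independently with probability $q$. For $i\notin S$, define

$$U_S(i)=\sum_jH_S(i,j)\phi_j,\qquad e_S(i)=\|U_S(i)-\phi_i\|^2+\sum_jH_S(i,j)^2 .$$

Put $U_S(i)=\phi_i$ for $i\in S$, and $\mathcal E(S)=n^{-1}\sum_{i\notin S}e_S(i)$. Given a constant $C_0$, call the design *regular above $\rho$* if

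$$\#\{i:\|\phi_i-\phi_j\|\le t\}\le C_0nt^d\qquad\text{for all } j \text{ and all } t\ge\rho .$$

**Lemma 1.** *For each $\delta\in(0,1)$ there is $K=K(d,C_0,\delta)\ge1$ with the following property. Suppose that the event*

$$\mathcal A=\{1\le|S|\le3n/4,\ \mathcal E(S)\le r^4\}$$

*has probability at least $\delta$.*

*(i) If the design is regular above $r$, then $Kmr^{d+4}\ge1$.*

*(ii) Suppose that the design is regular above $\ell$, where $K\max(mr^{d+8},qr^2)\le\ell^2\le r^2$. Let $\mathcal P=\{\ell,2\ell,4\ell,\dots\}\cap(0,r]$. Then*

$$\Sigma:=\sum_{\rho\in\mathcal P}\rho^{4-d}\le Km^2r^{d+12}.$$

**Proof.** Put $\lambda=\delta/64$. Constants in this proof depend only on $d$, $C_0$ and $\delta$, and $K$ is taken sufficiently large.

Run the chain $\xi_0,\xi_1,\dots$ forever, from a uniform starting point and independently of $S$. List the vertices in order of first visit as $v_0,\dots,v_{n-1}$. Let $T=\min\{t:v_t\in S\}$, and let $J=v_T$ be the donor. If $S$ is empty, set $T=n$. Since $P(T\ge t)=(1-q)^t$ for $t\le n$, we have $ET\le1/q$.

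*Step 1: donors are close and spread out.* Because the $\phi_j$ are unit vectors, on $\mathcal A$ we have

$$E\big(\|\phi_J-\phi_{\xi_0}\|^2\mid S\big)=\frac2n\sum_{i\notin S}\phi_i^\top\{\phi_i-U_S(i)\}\le2r^2.\tag{B.1}$$

Let $\Omega=\mathcal A\cap\{\xi_0\notin S,\ \|\phi_J-\phi_{\xi_0}\|\le4r\}$. Markov's inequality gives $P(\Omega)\ge\delta(1/4-1/8)=8\lambda$.

For any nonrandom set $B$ of vertices, the Cauchy–Schwarz inequality and regularity give

$$\begin{aligned}P(\Omega,\,J\in B)&=E\Big[\frac{1_{\mathcal A}}n\sum_{i\notin S}\sum_{j\in B\cap S}H_S(i,j)\,1\{\|\phi_i-\phi_j\|\le4r\}\Big]\\&\le\big(C_1r^{d+4}q|B|\big)^{1/2},\end{aligned}\tag{B.2}$$

where $C_1=4^dC_0$. Taking $B=\{1,\dots,n\}$ proves (i).

*Step 2: light vertices.* Assume from now on the hypotheses of (ii). They imply $q\le1/K\le\lambda$. Let $t_*=\lceil1/(\lambda q)\rceil$, and let $p(j)$ be the probability that $j=v_t$ for some $t<t_*$. Then $\sum_jp(j)\le t_*\le2/(\lambda q)$.

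Call $j$ *light* if $p(j)\le p_0:=2C_1r^{d+4}/\lambda^3$. This property is nonrandom, and at most $t_*/p_0$ vertices lack it. By Markov's inequality and (B.2),

$$P(T\ge t_*)\le\lambda,\qquad P(\Omega,\ J\text{ is not light})\le\lambda.\tag{B.3}$$

Put $\eta^2=p_0mr^4=2C_1\lambda^{-3}mr^{d+8}$. On $\mathcal A$,

$$\sum_{j\notin S,\ j\text{ light}}p(j)e_S(j)\le p_0nr^4=\eta^2/q.\tag{B.4}$$

*Step 3: the donor is close to many earlier vertices.* Fix $\rho\in\mathcal P$, and put $\kappa_\rho=\lambda^2\rho^2/(6qr^2)$. For large $K$, we have $\kappa_\rho\ge1$ and $\eta\le\lambda\rho$. Call a light vertex $v_t$ *isolated* if fewer than $\kappa_\rho$ light vertices $v_{t'}$ with $t'<t$ satisfy $\|\phi_{v_{t'}}-\phi_{v_t}\|\le4\rho$. We exclude three events.

The first is that $\mathcal A$ occurs and more than $\lambda/q$ of the $v_t$ with $t<t_*$ are light, lie outside $S$, and have $e_S(v_t)>\rho^2$. By (B.4), the conditional mean of this count is at most $\eta^2/(q\rho^2)\le\lambda^2/q$. So the event has probability at most $\lambda$.

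For the second, condition on an $S$ for which $\mathcal A$ occurs, and let $\tau$ be the hitting time of $S$. Then $F_k=U_S(\xi_{k\wedge\tau})$ is a bounded martingale with $F_\infty=\phi_J$. Since $F_0$ is the conditional mean of $\phi_J$ given $\xi_0$, (B.1) gives

$$E(\|F_\infty-F_0\|^2\mid S)\le2r^2 .$$

Set $\tau_0=0$ and $\tau_{a+1}=\inf\{k>\tau_a:\|F_k-F_{\tau_a}\|>\rho\}$, and let $N_\rho$ be the number of finite $\tau_a$. The path of $F$ is covered by $N_\rho$ balls of radius $\rho$. Orthogonality of martingale increments yields

$$E(N_\rho\mid S)\le1+2r^2/\rho^2\le3r^2/\rho^2 .$$

The second event is that $\mathcal A$ occurs and $N_\rho>3r^2/(\lambda\rho^2)$. It has probability at most $\lambda$.

The third event is that one of the first $\lfloor2\lambda/q\rfloor+1$ isolated vertices belongs to $S$. Isolation is determined by the chain alone, which is independent of $S$. So this event has probability at most $2\lambda+q\le3\lambda$.

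Remove these three events and the two in (B.3) from $\Omega$. What remains has probability at least $8\lambda-7\lambda=\lambda$, and we argue on it.

For all but $\lambda/q$ of the light vertices $v_t$ with $t<T$, the point $\phi_{v_t}$ is within $\rho$ of $U_S(v_t)$, which lies on the path of $F$. These vertices split into at most $N_\rho$ groups of diameter at most $4\rho$. In each group, only the first $\lceil\kappa_\rho\rceil\le2\kappa_\rho$ members can be isolated. Hence the number of isolated vertices preceding $J$ is at most

$$\lambda/q+2\kappa_\rho N_\rho\le2\lambda/q .$$

Since $J\in S$ and the third event was removed, $J$ is not isolated. As $J$ is light, at least $\kappa_\rho$ earlier light vertices lie within $4\rho$ of it. Therefore

$$E\Big[1_{\mathcal A}\sum_{t<T\wedge t_*}1\{v_t\text{ light},\ \|\phi_{v_t}-\phi_J\|\le4\rho\}\Big]\ge\lambda\kappa_\rho=\frac{c\rho^2}{qr^2}.\tag{B.5}$$

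*Step 4: summing over scales.* Define

$$\psi(j,k)=\sum_{\rho\in\mathcal P}\rho^{2-d}\,1\{\|\phi_j-\phi_k\|\le4\rho\}.$$

By regularity, for every $j$,

$$\sum_k\psi(j,k)^2\le2\sum_{\rho\le\rho'}(\rho\rho')^{2-d}C_0n(4\rho)^d\le Cn\Sigma .$$

Multiply (B.5) by $\rho^{2-d}$ and sum over $\mathcal P$. Given $S$, apply the strong Markov property at the first visit to each $j$. Then use the Cauchy–Schwarz inequality and (B.4). This gives

$$\begin{aligned}\frac{c\Sigma}{qr^2}&\le E\Big[1_{\mathcal A}\sum_{j\notin S,\ j\text{ light}}p(j)\sum_{k\in S}H_S(j,k)\psi(j,k)\Big]\\&\le\Big(\frac{\eta^2}q\Big)^{1/2}\Big(q\sum_jp(j)\sum_k\psi(j,k)^2\Big)^{1/2}\le\frac{C\eta(m\Sigma)^{1/2}}{q}.\end{aligned}$$

Thus $\Sigma\le Cmr^4\eta^2\le Km^2r^{d+12}$. ∎

**Proof of Theorem 1.** Let

$$\Phi(z)=d^{-1/2}(\cos2\pi z_k,\ \sin2\pi z_k)_{k\le d},\qquad\phi_i=\Phi(Z_i).$$

These are unit vectors, and $\|\Phi(z)-\Phi(z')\|$ is at least $4d^{-1/2}$ times the distance on the torus.

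Put $r_0=(m\gamma)^{-1/(d+4)}$ and $r=c_*r_0$, where the constant $c_*\in(0,1]$ is chosen below. Let $\theta=1$ for $d\le3$, $\theta=\bar q^{1/4}$ for $d=4$, and $\theta=\bar q^{1/2}$ for $d\ge5$.

*Regularity.* The quantity $m(r_0\theta)^d$ equals $m^{4/(d+4)}$ for $d\le3$, and it is at least $cm^{1/4}$ for $d=4$. For $d\ge5$ it increases with $\bar q$, so it is at least $m^{(2d-8)/\Delta}$. Hence, for some $b=b(d)\in(0,1)$ and all large $m$,

$$n(r\theta)^d\ge(n/m)\,m^b\ge n^b .$$

Partition the torus into equal cubes with side in $[r\theta/2,r\theta]$. There are at most $2^dn$ of them. By Chernoff's inequality, with probability tending to one each holds at most $2\|g\|_\infty n(r\theta)^d$ subjects. The design is then regular above $r\theta$, with $C_0$ depending only on $d$ and $\|g\|_\infty$. For large $m$, regularity and $1\le|S|\le3n/4$ hold together with probability at least $7/8$.

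*Application of Lemma 1.* Take $\delta=1/(8M)$ and the corresponding $K$. We claim that, for small $c_*$, every regular design and every $W$ give $P(\mathcal A)<\delta$. Suppose otherwise.

If $d\le3$ or $K^{1/2}\theta>1$, then $\gamma$ is bounded below by a constant depending only on $K$ and $d$. Lemma 1(i) gives $Kc_*^{d+4}\ge\gamma$, which fails for small $c_*$.

In the remaining case, put $\ell=K^{1/2}r\theta\le r$. The hypothesis of Lemma 1(ii) reduces to $\theta^2\ge\max(mr^{d+6},q)$. Clearly $\theta^2\ge q$, and $mr^{d+6}\le r_0^2/\gamma$. For $d\ge5$, the inequality $r_0^2/\gamma\le\bar q=\theta^2$ is equivalent to $m\bar q^{\Delta/8}\ge1$, which holds by definition. For $d=4$ and large $m$,

$$r_0^2/\gamma\le m^{-1/4}(\log m)^{5/8}\le m^{-1/8}\le\theta^2 .$$

Lemma 1(ii) therefore gives

$$r^{d-4}\Sigma\le K(mr^{d+4})^2=Kc_*^{2d+8}\gamma^{-2}.\tag{B.6}$$

For $d\ge5$, the term $\rho=\ell$ alone makes the left side at least $K^{(4-d)/2}\gamma^{-2}$. For $d=4$, the left side is

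$$1+\lfloor\log_2(K^{-1/2}\bar q^{-1/4})\rfloor\ge c_K\log(1/\bar q)=c_K\gamma^{-2},$$

with $c_K>0$ depending only on $K$. In both cases (B.6) fails for small $c_*$, which proves the claim.

A union bound now shows that, with probability at least $3/4$, all $M$ rules have $\mathcal E(S)>r^4$.

*The realized loss.* Any Gaussian vector $\chi$ with $E\|\chi\|^2>0$ satisfies

$$P\big(\|\chi\|^2\le tE\|\chi\|^2\big)\le(et)^{1/2},\qquad t>0.\tag{B.7}$$

To see this, rotate to independent coordinates with means $b_k$ and variances $\sigma_k^2$. Since $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$, we have for $u>0$

$$Ee^{-u\|\chi\|^2}=\prod_k\frac{\exp\{-ub_k^2/(1+2u\sigma_k^2)\}}{(1+2u\sigma_k^2)^{1/2}}\le(1+2uE\|\chi\|^2)^{-1/2}.$$

Markov's inequality with $u=1/(2tE\|\chi\|^2)$ gives (B.7).

Now draw $f=\beta^\top\Phi$, where $\beta\sim N(0,s^2I_{2d})$ is independent of everything else. Choose $s=s(d)>0$ so that $P(f\notin\mathcal F)\le1/8$. Given the $Z_i$ and $S$, the imputation errors of each rule form a Gaussian vector by (A.1). The conditional mean of $\mathcal L$ is at least $\min(s^2,\sigma^2)\mathcal E(S)$.

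Apply (B.7) to each rule with $t=1/(64eM^2)$. With probability at least $3/4-1/8-1/8=1/2$, we have both $f\in\mathcal F$ and $\min_a\mathcal L(A_a,f)\ge cr^4$. By Fubini's theorem, some fixed $f\in\mathcal F$ of this form satisfies the assertion. ∎

For Remark 1, stack the errors of the $2d$ covariates. Given the $Z_i$ and $S$, they form a Gaussian vector, and the summed loss has conditional mean at least $\min(1,\sigma^2)\mathcal E(S)$. Thus (B.7) applies without randomizing $f$.

### Appendix C: Proof of Theorem 2

All parameter choices in Step 4 satisfy $m\ell^d\ge C'\log m$ for large $m$, with $C'$ as large a constant as we wish. Put $\mu=qN\asymp m\ell^d$. Let $V$ be the diagonal matrix whose entry at $x$ is the number of observed relays in $B_x$, divided by $\mu$.

Since $|\Gamma|\le\ell^{-d}\le m$, Chernoff's inequality shows that, with probability $1-O(1/m)$, every cell has $N$ relays and

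$$1/2\le V(x,x)\le2\qquad\text{for all }x\in\Gamma .$$

By Appendix A, it suffices to work on this event. Note also that $0\le qV(x,x)\le1$.

*Step 1: removing the weak edges.* Let $W^0$ agree with $W$ in the rows of non-relays. In the row of a relay in $B_x$, let $W^0$ put mass $Q(x,y)/N$ on each relay in $B_y$, and no mass elsewhere. Corresponding rows of $W$ and $W^0$ differ by at most $n^{-2}$ in total variation.

Each step of the $W^0$-chain lands on an observed relay with probability at least $q/2$, so its mean hitting time is at most $2/q$. The two chains can thus be coupled to have the same donor, except with probability at most $2/(qn^2)\le2/m$. By (A.1), their imputations differ by $O(m^{-2})$ in mean square. We may therefore use $W^0$.

*Step 2: reduction to the lattice.* Let $\bar u(x)$ be the average of the observed and imputed values over the relays in $B_x$, and put $u=Q\bar u$. A missing relay in $B_x$ is imputed by $u(x)$. A missing non-relay $i$ is imputed by $\omega_{Z_i}^\top\bar u$.

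Regard $f$ as a vector on $\Gamma$, and define

$$\zeta(x)=\frac1\mu\sum_{j\text{ an observed relay in }B_x}\{X_j-f(x)\}.$$

Then $\bar u=q(\zeta+Vf)+(I-qV)u$. We also have $\bar u=(I+q\Lambda)u$, so $(\Lambda+V)u=\zeta+Vf$. With $G=(\Lambda+V)^{-1}$, it follows that

$$u-f=G(\zeta-\Lambda f),\qquad\bar u-f=q\zeta+(I-qV)(u-f).\tag{C.1}$$

Let $G_0=(\Lambda+I/2)^{-1}$. A graph Laplacian plus a positive diagonal matrix has an entrywise nonnegative inverse, and $G_0-G=G(V-I/2)G_0$. Hence $0\le G\le G_0$ entrywise. The rows of $G_0$ sum to $2$, and the operator norm of $G$ is at most $2$.

*Step 3: the two types of subject.* Condition on all the $D_j$, on the cell (if any) containing each $Z_j$, and on the positions of the non-relays. The relay positions are then independent, with densities proportional to $g$ on their cells. By (A1) and the symmetry of $B_x$, a relay $j$ in $B_x$ has $\|E(Z_j-x)\|\le C\ell^2$. Thus the $\zeta(x)$ are independent, with

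$$|E\zeta(x)|\le C\ell^2,\qquad\operatorname{var}\zeta(x)\le C/\mu .$$

Also $|\Lambda f|\le dr^2$. By (C.1), every coordinate of $u-f$ and of $\bar u-f$ has mean $O(r^2)$.

Consider a non-relay at $z$. In coordinate $k$, the lattice is a union of $r/s_k$ shifted lattices of spacing $r$. On each of them, the numbers $(1-|x_k-z_k|/r)_+$ are the weights of linear interpolation. Therefore

$$\sum_x\omega_z(x)=1,\qquad\sum_x\omega_z(x)(x-z)=0,\qquad\|\omega_z\|^2\le\max_x\omega_z(x)\le\frac{\ell^d}{\alpha r^d}.$$

Taylor's formula gives $|\omega_z^\top f-f(z)|\le Cr^2$. The random part of the imputation is $\omega_z^\top\{qI+(I-qV)G\}\zeta$, and the matrix in braces has operator norm at most $3$. The mean squared error of a non-relay is consequently at most

$$C\Big(r^4+\frac1{\alpha mr^d}\Big).\tag{C.2}$$

A relay $i$ in $B_x$ has $|f(Z_i)-f(x)|\le C\ell$. Its mean squared error is therefore at most

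$$C\Big(r^4+\ell^2+\frac{\Theta}{m\ell^d}\Big),\qquad\Theta=\sum_yG_0(x,y)^2 .\tag{C.3}$$

We bound $\Theta$ by an eigenvalue sum, as is customary for Laplacian smoothing (Sadhanala et al., 2016). The eigenvalues of $\Lambda$ are indexed by integer vectors $\nu$ with $-1/2<s_k\nu_k\le1/2$. They equal

$$4r^2\sum_ks_k^{-2}\sin^2(\pi s_k\nu_k)\ge16r^2\sum_{k\le d_1}\nu_k^2 .$$

By Parseval's identity and comparison with an integral,

$$\Theta\le4\ell^{d_1}\sum_{\nu\in\mathbb Z^{d_1},\ \|\nu\|_\infty\le1/\ell}(1+r^2\|\nu\|^2)^{-2}\le C\times\begin{cases}(\ell/r)^{d_1},&d_1\le3,\\(\ell/r)^4\log(2r/\ell),&d_1=4,\\(\ell/r)^4,&d_1=5.\end{cases}$$

There are $N|\Gamma|\le C\alpha n$ relays. Combining (C.2) and (C.3), we obtain

$$\sup_{f\in\mathcal F}E\mathcal L(A,f)\le C\Big(r^4+\frac1{\alpha mr^d}+\alpha\ell^2+\frac{\alpha\Theta}{m\ell^d}+\frac1m\Big).\tag{C.4}$$

*Step 4: choice of parameters.* In each case we take powers of two of the stated orders.

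For $d\le3$, take $r\asymp m^{-1/(d+4)}$ and $L=\ell=r^2$. Then $\alpha=1$ and $m\ell^d\asymp m^{(4-d)/(4+d)}$. The bound (C.4) is $O(m^{-4/(d+4)})$.

For $d=4$, take $r\asymp(\log m/m)^{1/8}$ with a sufficiently large constant, and $L=\ell=r^2$. Then $m\ell^4\ge C'\log m$, and (C.4) is $O\{(\log m/m)^{1/2}\}$.

For $d\ge6$, take

$$r\asymp m^{-d/\Delta},\qquad\ell\asymp r^{1+4/d},\qquad\alpha\asymp r^{2-8/d}.$$

This corresponds to $L\asymp r^{1+4/d-(2-8/d)/(d-5)}$. The exponent is at least one because $d\ge6$, so we can arrange $\ell\le L\le r$. We have $m\ell^d\asymp m^{(2d-8)/\Delta}$. Since $m\asymp r^{-(d+6-8/d)}$, each of the first four terms of (C.4) has order $r^4\asymp m^{-4d/\Delta}$.

For $d=5$, use the same formulas for $r$ and $\ell$, and take $\alpha\asymp r^{2/5}(\log m)^{-1/2}$. Then $L=\ell/\alpha\asymp r^{7/5}(\log m)^{1/2}$, which is at most $r$ for large $m$. The bound (C.4) is $O\{m^{-20/47}(\log m)^{1/2}\}$. ∎

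### Appendix D: Proof of Theorem 3

Theorem 1 with $M=1$ gives $\mathcal R^*\ge c(m\gamma)^{-4/(d+4)}$. If $q\le m^{-8/\Delta}$, this bound has order $m^{-1/2}(\log m)^{1/4}$ for $d=4$ and $m^{-4d/\Delta}$ for $d\ge5$. Together with Theorem 2, this proves (a) and (c). If $d\ge4$ and $q\to0$ along a subsequence, then $\gamma\to0$ along it. This proves necessity in (b).

For sufficiency, let $q\ge q_0>0$ and $r=m^{-1/(d+4)}$. Constants may now depend on $q_0$. Set $a_{ij}=1\{\|Z_j-Z_i\|_\infty\le r\}$, and replace all weights by one if this graph is disconnected.

Given $Z_i$, the vectors $a_{ij}(Z_j-Z_i)$ of the neighborhood graph are independent and bounded by $Cr$. By (A1), their means and variances are $O(r^{d+2})$. Moreover, $nr^{d+2}\ge m^{2/(d+4)}$ and $n\le m/q_0$.

Bernstein's inequality and a union bound therefore give the following with probability $1-O(1/m)$. Every cube in a fixed partition with side in $[r/4,r/2]$ is occupied, so the graph is connected. In addition, for all $i$,

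$$\sum_ja_{ij}\ge cnr^d,\qquad\sum_{j\in S}w_{ij}\ge\frac q2,\qquad\Big\|\sum_jw_{ij}(Z_j-Z_i)\Big\|\le Cr^2 .$$

On this event, Taylor's formula gives $|\sum_jw_{ij}f(Z_j)-f(Z_i)|\le Cr^2$, and the mean hitting time of $S$ is at most $2/q$. By optional stopping, the bias of (A.1) is at most $Cr^2/q$.

Finally, $H_S(i,j)\le(2/q)\max_{k,l}w_{kl}\le C/(mr^d)$. The variance $\sigma^2\sum_jH_S(i,j)^2$ is thus at most $C/(mr^d)$. Hence

$$\sup_{f\in\mathcal F}E\mathcal L(A,f)\le C\Big(r^4+\frac1{mr^d}\Big)=O(m^{-4/(d+4)}).\qquad∎$$
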